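# On Maximum Likelihood for Block Decreasing Densities: the Multivariate Grenander Estimator Is Not Minimax in $L^1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating a density that decreases in each coordinate is a basic problem in unsupervised learning under shape constraints. In dimension one, the maximum likelihood estimator is Grenander's, and it attains the minimax $L^1$ rate without any tuning. In dimension $d\ge2$, the minimax $L^1$ rate $n^{-1/(d+2)}$ has been known since 2003, but the rate of the maximum likelihood estimator has remained open. We determine it. The worst-case risk, in $L^1$ and in Hellinger distance, has exact order $n^{-1/(2d)}$ for $d\ge3$ and $n^{-1/4}(\ln n)^{3/8}$ for $d=2$. We also find its exact dependence on the bound on the density. Maximum likelihood is therefore suboptimal in $L^1$ in every dimension $d\ge2$, and so is every estimator that nearly maximizes the likelihood. For $d\ge3$ the loss is polynomial and occurs at a fixed product density with Lipschitz marginals, although the same estimator is minimax in Hellinger distance.

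## 1 Introduction

In many applications (*e.g.* waiting times, claim sizes, loads on the components of a system), an observation becomes less likely when any one of its coordinates increases. The density is then called *block decreasing*. Its level sets describe the normal regime of the system, and an estimate of it can be used to rank new observations by rarity.

In the univariate case, the method of choice is maximum likelihood [9]. It has no bandwidth, and over decreasing densities on $(0,1]$ bounded by $B\ge2$ its $L^1$ risk has the optimal order $(\ln B/n)^{1/3}$ [2, 3].

The multivariate estimator was described by Polonik [17], but its accuracy is much less well understood. Biau and Devroye [1] showed that the minimax $L^1$ risk has order $((\ln B)^d/n)^{1/(d+2)}$ and is attained by a histogram. Gao and Wellner [7] took up the question of the rate of the maximum likelihood estimator. They obtained the upper bounds $n^{-1/(4(d-1))}$ for $d\ge3$ and $n^{-1/4}\ln n$ for $d=2$, in Hellinger distance. To our knowledge, the true rate has not been determined for any $d\ge2$, nor has it been decided whether the estimator is minimax.

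This paper answers both questions. With $N=n/(\ln B)^d$, the worst-case $L^1$ risks have the following orders.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Best estimator [1, 2] | $N^{-1/3}$ | $N^{-1/4}$ | $N^{-1/(d+2)}$ |
| Maximum likelihood | $N^{-1/3}$ [3] | $N^{-1/4}(\ln N)^{3/8}$ (new) | $N^{-1/(2d)}$ (new) |

For $d\ge3$, maximum likelihood thus needs about $\varepsilon^{-2d}$ observations to reach error $\varepsilon$, while $\varepsilon^{-(d+2)}$ suffice for a histogram.

The cause is geometric. An oblique boundary can weave between the observations and so increase the likelihood, whereas a boundary parallel to the axes cannot. The estimator therefore cuts across the corners of the true level sets, even at scales where the data identify these corners clearly.

Section 2 gives the notation and discusses earlier work. Section 3 makes the geometric argument precise, and Section 4 states the exact rate. Unbounded densities, fixed densities and Hellinger optimality are treated in Section 5. All proofs are in the Technical Details section.

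## 2 Background and related work

Throughout, $d\ge2$, the space $\mathcal X=(0,\infty)^d$ is ordered coordinatewise, and $|A|$ is the Lebesgue measure of $A$. A *box* is a set $(a,b]=\prod_j(a_j,b_j]$. A set $A\subset\mathcal X$ is a *lower set* if $x\in A$ and $y\le x$ imply $y\in A$. The class $\mathcal L$ of lower sets is closed under unions and intersections.

Let $\mathcal F$ be the set of densities $f$ on $\mathcal X$ such that $y\le x$ implies $f(y)\ge f(x)$. For $B\ge2$, let $\mathcal F_B$ be the set of $f\in\mathcal F$ that are bounded by $B$ and vanish outside $(0,1]^d$.

We observe an i.i.d. sample $X_1,\dots,X_n$ with law $P$ and density $f\in\mathcal F$. The empirical measure is $P_n$, and $\nu=n(P_n-P)$. The maximum likelihood estimator $\hat f_n$ maximizes $P_n\ln g$ over $g\in\mathcal F$. We write $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$, so that $\|f-g\|_1\le2h(f,g)$.

The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line. The symbol $\asymp$ means equality up to such constants. Define $\psi(m)=m$ for $0\le m\le1$ and, for $m\ge1$,
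$$\psi(m)=\begin{cases}\sqrt m\,(1+\tfrac12\ln m)^{3/4},&d=2,\\ m^{1-1/d},&d\ge3.\end{cases}$$
Our rate is $r(N)=\sqrt{\psi(N)/N}$. The ratio $\psi(m)/\sqrt m$ increases to infinity and $\psi(m)/m$ is nonincreasing. Hence, for $x\ge0$ and $m>0$,
$$\min\Big(1,\frac xm\Big)\le\frac{\psi(x)}{\psi(m)}\le\max\Big(\frac xm,\sqrt{\frac xm}\Big).\tag{1}$$

Birgé and Massart [4] showed that minimum contrast estimators can be suboptimal when the entropy integral diverges. Several natural models escape this fate. Up to logarithmic factors, least squares is minimax for multivariate isotonic regression in $L^2$ [11], and maximum likelihood is minimax for log-concave densities in Hellinger distance [13]. Our upper bound passes from functions to their level sets, as in [10, 13], and uses van de Geer's inequality for convex models [19].

In the other direction, Kur, Gao, Guntuboyina and Sen [14] proved that least squares is suboptimal for convex regression in dimension at least five. They use a piecewise affine truth, near which the model has little room to fit the noise. Our staircase densities play the same role. Our argument for them is local, and it loses no logarithmic factor.

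## 3 Likelihood, excess mass and corners

The *empirical excess mass* of a set $A$ at level $t>0$ is $H_t(A)=P_n(A)-t|A|$ [12, 16]. Put $M_n(t)=\sup_{A\in\mathcal L}H_t(A)$. The first lemma restates Polonik's description of the estimator [17] in a form that also measures the likelihood lost by any other density.

**Lemma 1** (Likelihood and excess mass). *The estimator $\hat f_n$ exists, and for every $g\in\mathcal F$,*
$$P_n\ln\hat f_n-P_n\ln g=\int_0^\infty\big(M_n(t)-H_t(\{g>t\})\big)\,\frac{dt}t.\tag{2}$$

The function $\psi$ measures how far a lower set can overfit $m$ points. The next lemma localizes classical discrepancy estimates [6, 15, 18] to a box.

**Lemma 2** (Overfitting in a box). *Let $Q$ be a box.*

*(i) Let $w:\mathcal X\to[0,1]$ be measurable and vanish outside $Q$. Suppose that $f\le s$ on $\{w>0\}$ and that $s|Q|\le1$. Then*
$$\mathbb E\sup_{A\in\mathcal L}|\nu(w\mathbf 1_A)|\le C\,\psi(ns|Q|).$$

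*(ii) If $f$ is constant on $Q$ and $m=nP(Q)$, then*
$$\mathbb E\sup_{A\in\mathcal L}\nu(A\cap Q)\ge c\,\psi(m)-C\sqrt m.$$

We now describe the feature of a density that the estimator cannot reproduce. Given a box $Q=(a,a+l]$ with $l\le a$, use the local coordinates $u_j=(x_j-a_j)/l_j$, in which $Q=(0,1]^d$. Let $Q^*=(-\eta,1]^d$ in these coordinates. Here $\eta\in(0,1/4]$ depends only on $d$, and it is fixed in the proof of Proposition 1.

**Definition 1** (Corner). Let $0<\delta\le1$. The box $Q$ is a *$\delta$-corner* of $f\in\mathcal F$ if, for some $\tau>0$,

- $f=\tau$ on $Q$;
- $f\le2\tau$ on $Q^*$;
- $f\ge(1+\delta)\tau$ at every point of $Q^*$ with $\min_ju_j\le-\eta/2$.

For $t$ between $\tau$ and $(1+\delta)\tau$, the set $\{f>t\}$ has a notch at $Q$. Suppose $Q$ contains about $m$ observations. Filling a well-chosen part of the notch costs at most $\delta m/n$ in true excess mass, and it gains about $\psi(m)/n$ by overfitting. The gain wins when $\delta$ is small compared with $\psi(m)/m$.

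**Proposition 1** (Corners are cut). *There are constants $c_1,c_2,C_1$, depending only on $d$, with the following property. Let $Q_1,\dots,Q_K$ be $\delta$-corners of $f\in\mathcal F$ such that the boxes $Q_k^*$ are disjoint. Put $m_k=nP(Q_k)$, $m=\min_km_k$ and $\mu=\sum_kP(Q_k)$. Assume that*
$$\delta\le c_1\,\psi(m_k)/m_k\quad\text{for all }k.\tag{3}$$
*Then, with probability at least $1-C_1m/\psi(m)^2$, every $g\in\mathcal F$ with $\|g-f\|_1\le c_2\delta\mu$ satisfies*
$$P_n\ln g\le P_n\ln\hat f_n-\delta^2\mu/8.$$
*On this event, $\|\hat f_n-f\|_1>c_2\delta\mu$.*

**Remark 1** (Detectable corners). Counting observations detects a relative jump $\delta$ as soon as $\delta\gg m^{-1/2}$. Since $\psi(m)\gg\sqrt m$, there is a range of jumps that a histogram recovers and maximum likelihood does not. In dimension one, lower sets are intervals and overfit by only $\sqrt m$, so this range is empty.

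## 4 The risk of the maximum likelihood estimator

**Theorem 1** (Exact rate). *There is a constant $N_0$, depending only on $d$, such that for all $B\ge2$ and all $n$ with $N=n/(\ln B)^d\ge N_0$,*
$$c\,r(N)\ \le\ \sup_{f\in\mathcal F_B}\mathbb E\|\hat f_n-f\|_1\ \le\ 2\sup_{f\in\mathcal F_B}\big(\mathbb E\,h^2(\hat f_n,f)\big)^{1/2}\ \le\ C\,r(N).$$

By [1], the ratio of this risk to the minimax $L^1$ risk grows like $N^{(d-2)/(2d(d+2))}$ for $d\ge3$ and like $(\ln N)^{3/8}$ for $d=2$.

The lower bound is a consequence of a stronger statement about the likelihood itself.

**Theorem 2** (Near maximizers). *Let $B\ge2$ and $N=n/(\ln B)^d\ge1$. There is $f\in\mathcal F_B$ such that, with probability at least $1-\omega(N)$, every $g\in\mathcal F$ with $\|g-f\|_1\le c\,r(N)$ satisfies*
$$\sum_{i=1}^n\ln g(X_i)\le\sum_{i=1}^n\ln\hat f_n(X_i)-c\,n\,r(N)^2.$$
*The function $\omega$ depends only on $d$, and $\omega(N)\to0$ as $N\to\infty$.*

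**Remark 2** (Inexact optimization). Fix $B$ and $d\ge3$. The lower bound applies to every estimator with values in $\mathcal F$ whose log-likelihood is within $o(n^{1-1/d})$ of the maximum. To be minimax, such an estimator must accept a likelihood smaller than the maximum by a factor that is exponential in $n^{1-1/d}$.

## 5 Extensions - Further results

### 5.1 Unbounded densities and non-compact support

The upper bound requires neither boundedness nor compact support. Let $\mathcal D$ be the partition of $\mathcal X$ into the boxes $(a,2a]$ in which every coordinate of $a$ is an integer power of $2$. Define
$$V(f)=\Big(\sum_{Q\in\mathcal D}\sqrt{P(Q)}\Big)^2,$$
an effective number of boxes carrying mass.

**Theorem 3** (General densities). *For every $f\in\mathcal F$ and $n\ge1$,*
$$\mathbb E\,h^2(\hat f_n,f)\le\frac Cn\sum_{Q\in\mathcal D}\psi\big(nP(Q)\big).$$
*The right-hand side tends to zero for every $f$. It is at most $C\,r(n/V(f))^2$ when $V(f)<\infty$. Moreover, $V(f)\le C(\ln B)^d$ for $f\in\mathcal F_B$.*

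### 5.2 Failure at a fixed density

The density in Theorem 2 depends on $n$ and has jumps. Neither property is needed for the polynomial loss.

**Theorem 4** (Fixed density). *Let $d\ge3$. There is a nonincreasing Lipschitz density $\varphi:(0,1]\to[2/3,3/2]$ such that, for $f(x)=\prod_j\varphi(x_j)$ on $(0,1]^d$,*
$$\mathbb P\Big(\|\hat f_n-f\|_1\ge c\,n^{-1/(2d)}(\ln n)^{-2d}\Big)\longrightarrow1.$$

### 5.3 Hellinger loss

**Theorem 5** (Hellinger optimality). *Let $d\ge3$, $B\ge2$ and $N=n/(\ln B)^d\ge1$. Then, with the infimum taken over all estimators,*
$$\inf_{\tilde f}\sup_{f\in\mathcal F_B}\mathbb E\,h^2(\tilde f,f)\asymp N^{-1/d},$$
*and $\hat f_n$ attains this order.*

**Remark 3** (Two kinds of hard instances). The densities that are hardest in Hellinger distance differ by a constant factor on a set of mass $N^{-1/d}$, so they are very close in $L^1$. The density of Theorem 2 instead makes $\hat f_n$ commit relative errors of order $N^{-1/(2d)}$ on a set of constant mass.

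## 6 Conclusion

We have found the exact worst-case rate of the maximum likelihood estimator of a block decreasing density in every dimension $d\ge2$. It is minimax in $L^1$ only in dimension one, although it is minimax in Hellinger distance for $d\ge3$. Optimality for one loss thus gives no guarantee of optimality for the other, even for maximum likelihood on a convex model. We have not tracked the dependence of the constants on $d$, and Theorem 5 does not cover $d=2$.

## Technical Details

Each supremum over $\mathcal L$ below reduces to a finite maximum, and so is measurable and attained. Indeed, among the lower sets containing a given subset of the sample and no other sample point, there is a smallest and a largest one.

### Proof of Lemma 1

Replacing $A\in\mathcal L$ by $\bigcup_{X_i\in A}(0,X_i]$ does not decrease $H_t$. Hence $M_n(t)$ is attained at such a union, which we call $\Omega_t$.

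We use the exchange argument of [17, Lemma 2.2] and [8, Proposition 3]. For $s<t$,
$$H_s(\Omega_s\cup\Omega_t)+H_t(\Omega_s\cap\Omega_t)=M_n(s)+M_n(t)+(t-s)|\Omega_t\setminus\Omega_s|.$$
Both sets on the left are lower sets, so $|\Omega_t\setminus\Omega_s|=0$. Since $\Omega_s$ is closed in $\mathcal X$, a point $X_i\in\Omega_t\setminus\Omega_s$ would make this volume positive. Therefore $\Omega_t\subset\Omega_s$.

Put $\hat f_n(x)=\int_0^\infty\mathbf 1\{x\in\Omega_t\}\,dt$. The set $\Omega_t$ is empty for large $t$ and contains the whole sample for small $t$. So $\hat f_n$ is block decreasing, integrable and positive at each $X_i$. Moreover, $\{\hat f_n>t\}=\Omega_t$ for all but finitely many $t$.

For a nonnegative, integrable, block decreasing $g$, let $\Psi(g)=P_n\ln g-\int g$. The identity $\ln y=\int_0^\infty(\mathbf 1_{t<y}-\mathbf 1_{t<1})\,dt/t$ gives
$$\Psi(g)=\int_0^\infty\big(H_t(\{g>t\})-\mathbf 1_{t<1}\big)\frac{dt}t.$$
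Thus $\Psi(\hat f_n)-\Psi(g)$ equals the right-hand side of (2), which is nonnegative. Comparing $\hat f_n$ with its multiples shows that $\int\hat f_n=1$. The lemma follows. ∎

### Proof of Lemma 2

For a finite set $Y\subset\mathcal X$ and independent fair signs $\epsilon_y$, let
$$R(Y)=\mathbb E_\epsilon\max_{A\in\mathcal L}\sum_{y\in Y\cap A}\epsilon_y.$$
By Jensen's inequality, $R$ is monotone under inclusion. Let $R_k$ be its mean when $Y$ consists of $k$ independent uniform points of a box. This does not depend on the box, which we take to be $(0,1]^d$. We first show that
$$R_k\asymp\psi(k).\tag{4}$$

*Proof of (4) for $d=2$.* An up-right matching pairs minus points with plus points that dominate them. For $k$ uniform points with fair signs, the expected number of points left unmatched by a maximum up-right matching has exact order $\sqrt k\,(\ln k)^{3/4}$. The lower bound is due to Shor [18] and the upper bound to Leighton and Shor [15]; see also [5].

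By the defect form of Hall's theorem, the number of unmatched plus points is $\max_A\sum_{y\in Y\cap A}\epsilon_y$. The number of unmatched minus points has the same mean. This proves (4) for large $k$. Small $k\ge1$ are covered by $1/2\le R_k\le k$.

*Proof of (4) for $d\ge3$.* The argument is classical (see [6]). Cut the cube into $b^d$ equal cells.

For the lower bound, take $b=\lceil k^{1/d}\rceil$. Some value of the index sum is shared by at least $b^{d-1}/d$ cells. Any subfamily of these cells, together with all cells of smaller index sum, forms a lower set. Choose the cells whose sum of signs is positive. The cells of smaller index sum contribute zero on average, and each cell contains exactly one point with probability at least $2^{-d}/e$. Hence $R_k\ge c\,b^{d-1}$.

For the upper bound we use two facts.

- At most $4^{b^{d-1}}$ lower sets are unions of cells, because each two-dimensional slice is described by a lattice path.
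- A lower set meets without containing at most one cell on each line of cells in direction $(1,\dots,1)$. These cut cells therefore have total volume at most $d/b$.

Let $A_j$ be the union of the cells of side $2^{-j}$ contained in $A$, and let $A_{-1}=\emptyset$. Choose $J$ with $2^{Jd}\le k<2^{(J+1)d}$, and put $L_j=2\cdot2^{j(d-1)}$. The increment $A_j\setminus A_{j-1}$ is determined by $A_j$. It thus takes at most $e^{L_j}$ values, and its volume is at most $v_j=2d\,2^{-j}$.

For $0<\theta\le1$, the sum of the signs in a fixed set of volume $v$ has moment generating function at most $e^{kv\theta^2}$. Taking $\theta=(2^{jd}/k)^{1/2}$, the expected maximum over the increments of level $j\le J$ is at most
$$L_j/\theta+kv_j\theta\le C\sqrt k\,2^{j(d/2-1)}.$$
Since $d\ge3$, these terms sum to at most $Ck^{1-1/d}$.

The rest of $A$ lies in the cut cells of level $J$. Their union is a difference of two lower unions of cells, so it takes at most $e^{2L_J}$ values. The number $T$ of points in a fixed set of volume $v$ satisfies $\mathbb Ee^T\le e^{2kv}$. The rest of $A$ therefore contributes at most $2L_J+2kd\,2^{-J}\le Ck^{1-1/d}$. This proves (4).

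*Proof of (i).* By symmetrization, for either sign,
$$\mathbb E\sup_A\pm\nu(w\mathbf 1_A)\le2\,\mathbb E\sup_A\sum_i\epsilon_iw(X_i)\mathbf 1_A(X_i).$$
Let $Y=\{X_i:w(X_i)>0\}$. Given the sample, the last expectation is convex in the weights. It is thus largest when they are all $0$ or $1$, and is then at most $R(Y)$.

Couple each $X_i$ with a variable $X_i'$ that has density $s$ on $Q$, so that $X_i'=X_i$ whenever $w(X_i)>0$. This gives $\mathbb ER(Y)\le\mathbb ER_T$, where $T$ is binomial with mean $ns|Q|$. By (4) and (1), $\mathbb ER_T\le C\psi(ns|Q|)$. Both one-sided suprema are nonnegative, so adding them proves (i).

*Proof of (ii).* Let $\lambda(A)=|A\cap Q|/|Q|$, let $U_1,U_2,\dots$ be independent and uniform on $Q$, and put
$$D_k=\mathbb E\sup_A\sum_{i\le k}\big(\mathbf 1_A(U_i)-\lambda(A)\big).$$
By Jensen's inequality, $D_k$ is nondecreasing. Reflection through the center of $Q$ maps complements of lower sets to lower sets, so $D_k$ is unchanged when the sum is negated. Splitting a signed sum according to the signs then gives $R_k\le2D_k+\sqrt k$.

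Let $T$ be the number of observations in $Q$, so that $\mathbb E|T-m|\le\sqrt m$. Conditioning on $T$,
$$\mathbb E\sup_A\nu(A\cap Q)\ge\mathbb ED_T-\sqrt m\ge c\,\mathbb E\psi(T)-\tfrac32\sqrt m.$$
By (1), $\mathbb E\psi(T)\ge\psi(m)(1-\mathbb E|T-m|/m)\ge\psi(m)-\sqrt m$. ∎

### Proof of Proposition 1

In Steps 1 and 2 we consider one corner $Q$, of height $\tau$, and write $m=nP(Q)$. In local coordinates, define
$$Q'=(-\eta,1-\eta]^d,\qquad Q^\circ=(\eta,1-\eta]^d.$$
Then $Q'\subset Q^*$, $|Q'|=|Q|$ and $|Q^\circ|\ge2^{-d}|Q|$. The set $Q'\setminus Q^\circ$ is the disjoint union of the boxes
$$T_j=\{u\in Q':u_j\le\eta,\ u_i>\eta\text{ for all }i<j\},\qquad j=1,\dots,d,$$
each of volume at most $2\eta|Q|$.

**Step 1: the gain available in a corner.** Put
$$Z=\sup_{A\in\mathcal L}\nu(A\cap Q^\circ)-2\sum_{j=1}^d\sup_{A\in\mathcal L}|\nu(A\cap T_j)|.$$
Apply Lemma 2(ii) to $Q^\circ$. Apply Lemma 2(i) to each $T_j$ with $s=2\tau$, which is allowed because $2\tau|T_j|\le4\eta P(Q)\le1$. With (1), this gives
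$$\mathbb EZ\ge(c-C\sqrt\eta)\,\psi(m)-C\sqrt m,$$
where the constants do not depend on $\eta$. We fix $\eta$ so small that $c-C\sqrt\eta>0$, and call this number $4c_1$.

Replacing one observation changes each supremum by at most $1$, and only if the old or the new point lies in $Q'$. Since $nP(Q')\le2m$, the Efron–Stein inequality gives $\operatorname{Var}Z\le Cm$.

Call the corner *good* if $Z\ge2c_1\psi(m)$. Then
$$\mathbb P(Q\text{ is not good})\le C\,m/\psi(m)^2.\tag{5}$$
This follows from Chebyshev's inequality when $\mathbb EZ\ge3c_1\psi(m)$. Otherwise $\psi(m)\le C\sqrt m$, and (5) is trivial for a large enough constant. By (3), a good corner has $Z\ge2\delta m$.

**Step 2: improving a level set.** Let $p_0=(\eta,\dots,\eta)$. For $1\le j\le d$, let $p_j$ have $j$-th coordinate $-\eta$ and all other coordinates $1-\eta$. Say that $g\in\mathcal F$ *fits* the corner if
$$\int_{Q^*}|g-f|<\Big(\frac\eta2\Big)^d\,\frac\delta4\,P(Q).$$
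In that case,
$$g(p_0)<(1+\delta/4)\tau\qquad\text{and}\qquad g(p_j)>(1+3\delta/4)\tau\quad(1\le j\le d).$$
Indeed, if the first inequality failed, then $g-f\ge\delta\tau/4$ on $(0,\eta]^d$. If the second failed, then $f-g\ge\delta\tau/4$ on the cube of side $\eta/2$ with lowest vertex $p_j$. Either conclusion contradicts the fit.

Let $t\in I=[(1+\delta/4)\tau,(1+3\delta/4)\tau]$ and $G=\{g>t\}$. The lower set $G$ contains $p_1,\dots,p_d$ but not $p_0$. In particular, it is disjoint from $Q^\circ$. Let $A$ attain the first supremum in $Z$, and put
$$D=(Q'\setminus Q^\circ)\cup(A\cap Q^\circ).$$

We claim that $G\cup D$ is a lower set. Let $y\in D$ and $z\le y$.

- If $z\notin Q'$, then $z_j\le-\eta$ for some $j$. Hence $z\le p_j$ and $z\in G$.
- If $z\in Q'\setminus Q^\circ$, then $z\in D$.
- If $z\in Q^\circ$, then $y\in Q^\circ$. Hence $y\in A$, so $z\in A$ and $z\in D$.

Next,
$$\nu(D\setminus G)=\nu(A\cap Q^\circ)+\sum_j\big(\nu(T_j)-\nu(G\cap T_j)\big)\ge Z.$$
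By monotonicity $f\ge\tau$ on $Q'$, so $n\int_{D\setminus G}(f-t)\ge-\delta m$. If the corner is good and $g$ fits it, we conclude that
$$H_t(D\setminus G)\ge\frac{Z-\delta m}n\ge\delta P(Q)\qquad\text{for all }t\in I.\tag{6}$$

**Step 3: summing over the corners.** From now on $m=\min_km_k$. The function $x\mapsto x/\psi(x)^2$ is nonincreasing. By (5) and Markov's inequality, with probability at least $1-C_1m/\psi(m)^2$, the corners that are not good have total mass at most $\mu/4$. This event does not depend on $g$, and we work on it.

Let $c_2=(\eta/2)^d/16$ and suppose that $\|g-f\|_1\le c_2\delta\mu$. Since the $Q_k^*$ are disjoint, the corners that $g$ does not fit have total mass at most $\mu/4$. So the family $\mathcal K$ of good corners that $g$ fits has mass at least $\mu/2$.

Fix $t$, and add to $\{g>t\}$ all the sets $D_k$ with $k\in\mathcal K$ and $t\in I_k$. The result is a union of lower sets, hence a lower set. The $D_k$ are disjoint, so (6) gives
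$$M_n(t)-H_t(\{g>t\})\ge\delta\sum_{k\in\mathcal K}P(Q_k)\,\mathbf 1\{t\in I_k\}.$$
Finally, $\int_{I_k}dt/t\ge\delta/4$. By (2), $P_n\ln\hat f_n-P_n\ln g\ge\delta^2\mu/8$. ∎

### Proof of Theorem 2

**The density.** Put $S=\ln B$ and $\delta=\kappa\,r(N)$, where $\kappa\le1/(2d)$ is a small constant chosen below. We use a geometric grid, as in [1, 2]. For $i\in\{0,1,\dots\}^d$, write $|i|=\sum_ji_j$ and
$$Q_i=\prod_j\big(e^{-(i_j+1)\delta},e^{-i_j\delta}\big].$$
Let $J=\lfloor S/\delta\rfloor\asymp S/\delta$. Define $f=\gamma\,e^{\delta\min(|i|,J)}$ on $Q_i$ and $f=0$ outside $(0,1]^d$, where $\gamma$ is the normalizing constant. Since $e^{\delta|i|}\le1/\prod_jx_j$ on $Q_i$,
$$1\le\frac1\gamma\le\int_{(0,1]^d}\min\Big(B,\frac1{\prod_jx_j}\Big)dx=\sum_{l=0}^d\frac{S^l}{l!}\le CS^d.\tag{7}$$
In particular $f\in\mathcal F_B$.

All cells with $|i|\le J$ have the same mass $q=\gamma(1-e^{-\delta})^d$. There are at least $J^d/d!$ of them, which bounds $q$ from above, and (7) bounds $q$ from below. Thus $q\asymp(\delta/S)^d\asymp J^{-d}$.

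**Its corners.** Consecutive intervals of the grid have length ratio $e^{-\delta}\ge1/2$, so
$$Q_i^*\subset\bigcup_{v\in\{0,1\}^d}Q_{i+v}.$$
Since $1+\delta\le e^\delta$ and $e^{d\delta}\le2$, every $Q_i$ with $|i|<J$ is a $\delta$-corner. Keep those for which all coordinates of $i$ are even. Their enlargements are disjoint and there are at least $(J/(2d))^d$ of them, so $\mu\ge c$.

**Condition (3).** Let $M=N\,r(N)^d$, so that $m=nq\asymp\kappa^dM$. We claim that
$$M\ge\sqrt N\qquad\text{and}\qquad\psi(M)/M\ge r(N)/2.$$
For $d\ge3$ we have $M=\sqrt N$ and $\psi(M)/M=r(N)$. For $d=2$, write $\ell=1+\frac12\ln N$. Then $M=\sqrt N\,\ell^{3/4}$ and $1+\frac12\ln M\ge\ell/2$, so
$$\psi(M)/M\ge N^{-1/4}\ell^{-3/8}(\ell/2)^{3/4}\ge r(N)/2.$$

Choose $\kappa\le c_1/2$ so small that $m\le M$. Then $c_1\psi(m)/m\ge c_1r(N)/2\ge\delta$, which is (3). Also $m\ge c\sqrt N$, so $m/\psi(m)^2\to0$ as $N\to\infty$, uniformly in $B$. Proposition 1 gives the result. ∎

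### Proof of Theorem 3

**A basic inequality.** As in [19], compare $\hat f_n$ with $(f+\hat f_n)/2\in\mathcal F$ and use $\ln y\le y-1$. This gives $P_n\big[2\hat f_n/(f+\hat f_n)\big]\ge1$. On the other hand,
$$1-P\Big[\frac{2\hat f_n}{f+\hat f_n}\Big]=\int\frac{(f-\hat f_n)^2}{2(f+\hat f_n)}\ge\frac12h^2(\hat f_n,f).$$
Hence
$$h^2(\hat f_n,f)\le\frac4n\,\nu\Big(\frac{\hat f_n}{f+\hat f_n}\Big).\tag{8}$$

**Reduction to lower sets.** Partition $\{f>0\}$ into the sets
$$E=\{x\in Q:s/2<f(x)\le s\},$$
where $Q=(a,2a]\in\mathcal D$ has $f(a)>0$, and $s=2^{-k}f(a)$ for $k=0,1,\dots$. On such a set,
$$\frac{\hat f_n}{f+\hat f_n}=\int_0^\infty\mathbf 1\{\hat f_n>t\}\,\frac f{(f+t)^2}\,dt,\qquad\frac f{(f+t)^2}\le\beta(t):=\frac s{(s/2+t)^2},$$
and $\int_0^\infty\beta=2$. Moreover, $s|Q|\le f(a)\,|(0,a]|\le1$. For each $t$, apply Lemma 2(i) with $w=\mathbf 1_Ef/(\beta(t)(f+t)^2)$. Integrating over $t$ gives
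$$\mathbb E\,\Big|\nu\Big(\mathbf 1_E\frac{\hat f_n}{f+\hat f_n}\Big)\Big|\le C\,\psi(ns|Q|).$$

Write $Q/2=(a/2,a]$. By monotonicity $f(a)|Q|\le2^dP(Q/2)$, so (1) gives
$$\psi(ns|Q|)\le C\,2^{-k/2}\,\psi\big(nP(Q/2)\big).$$
Sum over $k$ and $Q$. Since $Q\mapsto Q/2$ is a bijection of $\mathcal D$, (8) yields the first assertion.

**Consequences.** Each term $\psi(nP(Q))/n$ is at most $P(Q)$ and tends to zero. The bound therefore tends to zero by dominated convergence.

If $V=V(f)$ is finite, apply (1) with $m=n/V$:
$$\frac1n\sum_Q\psi(nP(Q))\le\frac{\psi(n/V)}n\sum_Q\Big(VP(Q)+\sqrt{VP(Q)}\Big)=2\,r(n/V)^2.$$

Finally, let $f\in\mathcal F_B$ and $L=\lceil\log_2B\rceil$. The boxes carrying mass have $a_j=2^{-i_j}$ with $i_j\ge1$, and they satisfy $P(Q)\le B\,2^{-\sum_ji_j}$. Those with $\max_ji_j\le L$ contribute at most $L^{d/2}$ to $\sum_Q\sqrt{P(Q)}$, by the Cauchy–Schwarz inequality. The others contribute at most $C\sqrt B\,2^{-L/2}\le C$. Hence $V(f)\le C(\ln B)^d$. ∎

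### Proof of Theorem 1

The lower bound follows from Theorem 2 with $g=\hat f_n$, once $N_0$ is so large that $\omega(N)\le1/2$ for $N\ge N_0$. The upper bound follows from Theorem 3 and (1). ∎

### Proof of Theorem 4

For each $k\ge1$, cut $(1/(k+1),1/k]$ into $2^k$ intervals of length $l_k=2^{-k}/(k(k+1))$, numbered $1,\dots,2^k$ from the left. Let $\varphi_0$ be continuous on $(0,1]$ with $\varphi_0(1)=1$. Give it slope $-2/\eta$ on the rightmost fraction $\eta/2$ of each odd-numbered interval, and slope $0$ elsewhere. It drops by $l_k$ across each odd-numbered interval, and by $1/2$ in total. So $\varphi=\varphi_0/\int\varphi_0$ is Lipschitz with values in $[2/3,3/2]$.

Fix $k$ with $(1+l_k)^d\le2$, and consider the products of $d$ even-numbered intervals of $(1/(k+1),1/k]$. On the enlargement of such a box, each factor $\varphi(x_j)$ is at most $1+l_k$ times its value on the box. It is at least $1+2l_k/3$ times that value when $u_j\le-\eta/2$. These boxes are therefore $\delta$-corners with $\delta=l_k/2$, and their enlargements are disjoint. Each has $nP(Q)\asymp nl_k^d$, and their total mass is $\mu\asymp k^{-2d}$.

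Let $k$ be the smallest index with $l_k\le\kappa\,n^{-1/(2d)}$. For large $n$ we have $l_k\ge\kappa\,n^{-1/(2d)}/6$ and $k\le C\ln n$, and also $nl_k^d\to\infty$. Moreover,
$$\delta\,(nP(Q))^{1/d}\le C\,n^{1/d}l_k^2\le C\kappa^2,$$
so (3) holds for a small constant $\kappa$. Proposition 1 gives the result. ∎

### Proof of Theorem 5

The upper bound follows from Theorem 3. For the lower bound we use Assouad's method.

Let $S=\ln B$, $L=\lfloor4S\rfloor$ and $k=\lceil C_0N^{1/d}\rceil$, where $C_0\ge2$ is a large constant. Put $J=kL$, and take the cells $Q_i$ from the proof of Theorem 2, now with $\delta=1/(4k)$. Start from the function equal to
$$\exp\big(\tfrac14\lfloor\min(|i|,J)/k\rfloor\big)\quad\text{on }Q_i.$$
For $l=1,\dots,L$, group the cells with $|i|=lk$ into pairs, leaving out one cell if necessary. The total number of pairs has order $L^dk^{d-1}=J^d/k$. In each pair, multiply the value on one of the two cells by $e^{-1/4}$, and let the binary vector $\sigma$ record these choices.

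The resulting function is block decreasing and lies between $1$ and $B$ on the cube. On $Q_i$ it lies between $e^{-1/2}e^{\delta\min(|i|,J)}$ and $e^{\delta\min(|i|,J)}$. Its integral does not depend on $\sigma$, because paired cells have equal volume. Normalizing gives $f_\sigma\in\mathcal F_B$. By the argument around (7), every cell with $|i|\le J$ has mass of order $J^{-d}$. We choose $C_0$ so that every pair has mass at most $1/(2n)$.

Let $\sigma$ and $\sigma'$ differ only at one pair, whose union is $W$. For every $g\ge0$,
$$\int_W(\sqrt g-\sqrt{f_\sigma})^2+\int_W(\sqrt g-\sqrt{f_{\sigma'}})^2\ge\tfrac12h^2(f_\sigma,f_{\sigma'})\ge cJ^{-d}.$$
The two laws of the sample agree on the event that no observation falls in $W$, and this event has probability at least $1/2$. Averaging over $\sigma$ and summing over the pairs, every estimator has mean risk at least
$$c\,(J^d/k)\,J^{-d}\ge c\,N^{-1/d}.\qquad∎$$

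## References

[1] G. Biau and L. Devroye. On the risk of estimates for block decreasing densities. *J. Multivariate Anal.*, 86:143–165, 2003.

[2] L. Birgé. Estimating a density under order restrictions: nonasymptotic minimax risk. *Ann. Statist.*, 15:995–1012, 1987.

[3] L. Birgé. The Grenander estimator: a nonasymptotic approach. *Ann. Statist.*, 17:1532–1549, 1989.

[4] L. Birgé and P. Massart. Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields*, 97:113–150, 1993.

[5] E. G. Coffman and P. W. Shor. A simple proof of the $O(\sqrt n\log^{3/4}n)$ upright matching bound. *SIAM J. Discrete Math.*, 4:48–57, 1991.

[6] R. M. Dudley. *Uniform Central Limit Theorems*. Cambridge University Press, 1999.

[7] F. Gao and J. A. Wellner. Entropy estimate for high-dimensional monotonic functions. *J. Multivariate Anal.*, 98:1751–1764, 2007.

[8] N. Goix, A. Sabourin and S. Clémençon. On anomaly ranking and excess-mass curves. In *AISTATS*, 2015.

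[9] U. Grenander. On the theory of mortality measurement, II. *Skand. Aktuarietidskr.*, 39:125–153, 1956.

[10] Q. Han. Set structured global empirical risk minimizers are rate optimal in general dimensions. *Ann. Statist.*, 49:2642–2671, 2021.

[11] Q. Han, T. Wang, S. Chatterjee and R. J. Samworth. Isotonic regression in general dimensions. *Ann. Statist.*, 47:2440–2471, 2019.

[12] J. A. Hartigan. Estimation of a convex density contour in two dimensions. *J. Amer. Statist. Assoc.*, 82:267–270, 1987.

[13] G. Kur, Y. Dagan and A. Rakhlin. Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315, 2019.

[14] G. Kur, F. Gao, A. Guntuboyina and B. Sen. Convex regression in multidimensions: suboptimality of least squares estimators. *Ann. Statist.*, 52, 2024.

[15] T. Leighton and P. W. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica*, 9:161–187, 1989.

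[16] D. W. Müller and G. Sawitzki. Excess mass estimates and tests for multimodality. *J. Amer. Statist. Assoc.*, 86:738–746, 1991.

[17] W. Polonik. The silhouette, concentration functions and ML-density estimation under order restrictions. *Ann. Statist.*, 26:1857–1877, 1998.

[18] P. W. Shor. The average-case analysis of some on-line algorithms for bin packing. *Combinatorica*, 6:179–200, 1986.

[19] S. van de Geer. Rates of convergence for the maximum likelihood estimator in mixture models. *J. Nonparametr. Stat.*, 6:293–310, 1996.
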